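\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathsf E}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mem}{mem}
\DeclareMathOperator{\qb}{qb}

\begin{document}

\title{The quantum memory of noisy and random measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the quantum memory needed to postpone the choice between $g$ measurements on $\C^d$, when classical memory is free and the numbers of measurements and outcomes are fixed. Suppose that the outcomes are read through classical channels with cutoff rates $R_1,\dots,R_g$. If $\sum_x(1-2^{-R_x})\le1$, then $O(\log(1/\eps))$ qubits simulate any such measurements within error $\eps$, in every dimension. If the sum exceeds $1$, then suitable random projective measurements need $\log d-O(1)$ qubits for small $\eps$. For white noise we also find the worst-case average number of qubits, up to $o(\log d)$. Finally, we prove that the memory dimension needed to approximate independent Haar-random POVMs jumps from bounded to linear in $d$ at a critical value of the ensemble parameter, and we compute the asymptotics of this value for many outcomes.
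\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

Heinosaari, Jivulescu and Nechita \cite{HJN} introduced the ensemble of Haar-random positive operator valued measures (POVMs). They asked when independent samples are compatible, for a fixed number of outcomes and large dimension, and they called for incompatibility criteria adapted to this regime. Bluhm, Lancien and Nechita \cite{BLN} later bounded the noise robustness of several random models.

Compatible measurements are those for which a classical record of the system is enough to perform whichever measurement is requested later. When a classical record is not enough, the natural question is how much quantum information has to be kept. A few qubits might do, however large the system is, or one might have to keep almost all of it. We show that a sharp threshold separates these two possibilities, and we locate the worst-case threshold for every classical noise model. We use the notion of simulation from \cite{Ioannou}.

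\begin{definition}\label{def:mem}
Let $A=(A_{x,i})_{x\in[g],i\in[k]}$ be a $g$-tuple of POVMs on $\C^d$. A \emph{simulation} of $A$ is a finite decomposition
\begin{equation}\label{eq:sim}
A_{x,i}=\sum_\lambda K_\lambda^*B^\lambda_{x,i}K_\lambda,
\end{equation}
where $K_\lambda:\C^d\to\C^{r_\lambda}$ is linear and $B^\lambda$ is a $g$-tuple of POVMs on $\C^{r_\lambda}$. Optimizing over simulations, put
$$\mem(A)=\min\max_\lambda r_\lambda,\qquad \qb(A)=\inf\sum_\lambda\frac{\Tr K_\lambda^*K_\lambda}{d}\log r_\lambda .$$
The infima of these quantities over tuples of POVMs $A'$ with $\max_{x,i}\|A'_{x,i}-A_{x,i}\|\le\eps$ are denoted by $\mem_\eps(A)$ and $\qb_\eps(A)$.
\end{definition}

The instrument $(K_\lambda)$ acts before $x$ is known, and $\lambda$ is stored classically. Thus $\mem(A)=1$ means compatibility, while $\qb(A)$ is the average number of stored qubits on the maximally mixed input (compare \cite{CopeUola}).

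Classical noise is described by $k\times\ell$ column stochastic matrices $\mu_1,\dots,\mu_g$, acting by $(\mu A)_{x,i}=\sum_j\mu_x(i|j)A_{x,j}$. A special case is white noise, $A^\eta_{x,i}=\eta A_{x,i}+(1-\eta)I/k$. Put
\begin{equation}\label{eq:F}
F(\mu_x)=\min_\pi\sum_i\Big(\sum_j\pi(j)\sqrt{\mu_x(i|j)}\Big)^2,
\end{equation}
where $\pi$ ranges over probability vectors. The number $-\log F(\mu_x)$ is the \emph{cutoff rate} of the channel $\mu_x$ \cite{Gallager}. Throughout the paper, $g,k,\ell\ge2$ are fixed.

\begin{theorem}\label{thm:noise}
Let $\Delta=\sum_{x=1}^g(1-F(\mu_x))$.
\begin{enumerate}
\item[(a)] If $\Delta\le1$, then every $g$-tuple $A$ of $\ell$-outcome POVMs, in any finite dimension, satisfies
$$\mem_\eps(\mu A)\le\mem\big((\mu A)^{1-\eps}\big)\le C\eps^{-36},\qquad 0<\eps\le1,$$
where $C$ depends only on $g$ and $k$.
\item[(b)] Suppose $\Delta>1$, and let $\pi_x$ be minimizers in \eqref{eq:F}. Let $A$ consist of independent, uniformly random projective measurements on $\C^d$ with ranks $(1+o(1))\pi_x(j)d$. There are $\eps,c>0$ such that, almost surely, $\mem_\eps(\mu A)\ge cd$ for all large $d$.
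\end{enumerate}
\end{theorem}

For white noise we also obtain the average cost above the threshold.

\begin{theorem}\label{thm:white}
Let $(g,k)\ne(2,2)$, and put
$$\eta_*=\frac{k-2+2\sqrt{(g-1)(k-1)}}{g(k-1)},\qquad \kappa_*(\eta)=\frac{\max(\eta-\eta_*,0)}{1-\eta_*}.$$
\begin{enumerate}
\item[(a)] Every $g$-tuple $A$ of $k$-outcome POVMs on $\C^d$ satisfies $\mem(A^\eta)\le C(\eta_*-\eta)^{-36}$ for $0\le\eta<\eta_*$, and $\qb(A^\eta)\le\kappa_*(\eta)\log d+O(\log\log d)$ for $0\le\eta\le1$. The constants depend only on $g$ and $k$.
\item[(b)] Let $\eta_*<\eta\le1$, and let $A$ consist of independent, uniformly random projective measurements with ranks $d/k$. There is $c>0$ such that, almost surely, $\mem(A^\eta)\ge cd$ for all large $d$, and $\qb(A^\eta)/\log d\to\kappa_*(\eta)$.
\end{enumerate}
\end{theorem}

A Haar-random POVM of parameters $(d,k;n)$ has effects $V^*(|i\rangle\langle i|\otimes I_n)V$, for a Haar isometry $V:\C^d\to\C^k\otimes\C^n$. Here the noise comes from the compression by $V$, and a jump of the same kind occurs. Let $m(z)$ be the integral of $\sqrt y$ against the Marchenko--Pastur law of mean $1$ and variance $z$.

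\begin{theorem}\label{thm:haar}
Let $(g,k)\ne(2,2)$. There is $t_c=t_c(g,k)\in(0,1)$ such that the following holds for a $g$-tuple $A$ of independent Haar-random POVMs with $d\sim tkn\to\infty$, $t\in(0,1]$.
\begin{enumerate}
\item[(a)] If $t<t_c$, then for every $\eps>0$ there is $r$ such that, almost surely, $\mem_\eps(A)\le r$ for large $n$.
\item[(b)] If $t>t_c$, then there are $\eps,c>0$ such that, almost surely, $\mem_\eps(A)\ge cd$ for large $n$.
\end{enumerate}
As $k\to\infty$, $k\,t_c(g,k)$ converges to the unique solution $z_g$ of $m(z)^2=1-1/g$.
\end{theorem}

These results also describe steering, since $\mem(A)$ is the least Schmidt number with which the assemblage $A^T/d$ can be prepared \cite{Jones}. For example, three random binary measurements on an isotropic state of visibility $\eta>2\sqrt2/3$ certify a Schmidt number proportional to $d$. Below this visibility, three binary measurements with effects of trace $d/2$ can only certify a bounded one.

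Compression relative to a set of measurements was studied, in a stricter form, in \cite{BRW}. The dimension witnesses built from mutually unbiased bases in \cite{Designolle,Kim} use a number of outcomes or settings that grows with the certified dimension. Approximate simulation was proposed as a topic in \cite{Jokinen}. The closest precedent of our lower bounds is due to Navascu\'es and P\'erez-Garc\'ia \cite{NPG}. They showed that a steering functional built on the free product $\mathbb Z_2^{*g}$ has value $2\sqrt{g-1}/g$ for tensor product strategies and value $1$ for commuting ones. The first number is $\eta_*$ for $k=2$. It is Kesten's spectral radius, and it also appears in Pisier's bound on the exactness constant of $\ell_1^g$ \cite{Pisier}. Our contribution is to identify the exact threshold for all classical noise, to attain it with polynomial memory dimension, and to prove the dichotomy between bounded and linear memory for random matrices. We rely on the polynomial method of \cite{CGTV} and on the strong convergence theorem of \cite{CGV}.

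Section \ref{sec:sim} collects elementary facts about simulations, and Section \ref{sec:tools} the tools from free probability. Section \ref{sec:upper} gives two deterministic criteria for bounded memory. The dichotomy for random POVMs is proved in Section \ref{sec:random}, and the thresholds are computed in Section \ref{sec:thresholds}. One estimate is deferred to the Appendix.

We write $[n]=\{1,\dots,n\}$, $\log=\log_2$, and $\tr$ for the normalized trace. The norm of a family of operators is the largest operator norm of its members. A projective measurement is called a PVM. A \emph{word} is a finite sequence in $[g]$, possibly empty, whose consecutive letters are distinct.

\section{Simulations and their properties}\label{sec:sim}

Call a family $(A_{x,i})$ of positive semidefinite matrices a \emph{system} if $\sum_iA_{x,i}$ does not depend on $x$. Let $\mathcal S_r$ be the set of systems of the form \eqref{eq:sim} with all $r_\lambda\le r$. We shall use the following facts freely.

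The set $\mathcal S_r$ is a convex cone. It is closed, since it is generated by a compact subset of the hyperplane $\Tr\sum_iA_{1,i}=1$. By the Kraus decomposition, completely positive maps preserve membership in $\mathcal S_r$. In particular, $\Psi(B)\in\mathcal S_r$ if $\Psi:M_r\to M_d$ is completely positive and $B$ is a tuple of POVMs on $\C^r$. Every system on $\C^d$ lies in $\mathcal S_d$, as one sees by taking $K=(\sum_iA_{x,i})^{1/2}$. The function $\qb$ is convex, and $\qb\le\log\mem$.

Every tuple of POVMs has the form $V^*PV$, for a single isometry $V$ and a tuple $P$ of PVMs. Indeed, the Naimark isometries $\C^d\to\C^k\otimes\C^d$ of the individual POVMs differ by unitaries of the target space.

Finally, a little white noise absorbs errors. Note that for a tuple of POVMs $A$, the system $A+\eps I$ is proportional to $A^\eta$ with $\eta=1/(1+k\eps)$, and that $\|A^\eta-A\|\le1-\eta$.

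\begin{lemma}\label{lem:repair}
If $A$ is a system and $\|A-A'\|\le\eps$ for some $A'\in\mathcal S_r$, then $A+2g\eps I\in\mathcal S_r$.
\end{lemma}

\begin{proof}
The family $Z=A-A'+\eps I$ is a system, and $Y=\sum_iZ_{x,i}\le2k\eps I$. The positive matrices
$$G_{i_1,\dots,i_g}=k^{1-g}\sum_xZ_{x,i_x}+k^{-g}(g-1)(2k\eps I-Y)$$
have marginals $Z+2(g-1)\eps I$, so this system is in $\mathcal S_1$. Add $A'$ and $\eps I$ to it.
\end{proof}

\section{Interlude: free products and Haar unitaries}\label{sec:tools}

\subsection{An inequality for free sums}
Let $(\mathcal B,\tau)$ be a tracial von Neumann algebra generated by free unital subalgebras $\mathcal B_1,\dots,\mathcal B_g$; see \cite{NS} for background. The space $L^2(\mathcal B)$ is the orthogonal sum, over words $x_1\cdots x_n$, of the closed spans of products of centered elements of $\mathcal B_{x_1},\dots,\mathcal B_{x_n}$. Let $H_x$ be the sum over the words that do not begin with $x$, including the empty word. Multiplication gives a unitary identification
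\begin{equation}\label{eq:tensor}
L^2(\mathcal B_x)\otimes H_x=L^2(\mathcal B).
\end{equation}
Write $\cE=\tau\otimes\id:\mathcal B\otimes M_n\to M_n$. The next lemma is used on both sides of the threshold. Its proof is the first-letter argument familiar from norm computations for free sums, as in \cite{Lehner}.

\begin{lemma}\label{lem:free}
If $X_x\in\mathcal B_x\otimes M_n$ are positive and invertible, and $\cE(X_x^{-1})\le\beta I$ for all $x$, then $\sum_xX_x\ge(g-1)/\beta$.
\end{lemma}

\begin{proof}
Let $Q_x$ be the projection of $L^2(\mathcal B)\otimes\C^n$ onto $H_x\otimes\C^n$. By \eqref{eq:tensor}, $Q_xX_x^{-1}Q_x\le\beta Q_x$. This says that $\|X_x^{-1/2}Q_x\|^2\le\beta$, that is, $Q_x\le\beta X_x$. A word begins with at most one letter, so $\sum_xQ_x\ge g-1$.
\end{proof}

\subsection{Haar unitaries}
Let $u=(u_0,\dots,u_g)$ be the generators of a free group in its regular representation. They generate a $C^*$-algebra $\mathcal A$ and a von Neumann algebra $\mathcal M$, with trace $\tau$. A \emph{polynomial} is an element of the group algebra. Let $U=(U_0,\dots,U_g)$ be independent Haar unitaries of size $N$. We say that an event holds \emph{with high probability} (w.h.p.) if its failure probabilities are summable in $N$. It then holds almost surely for all large $N$. We need four known results.

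\begin{enumerate}
\item[(F1)] \emph{Strong convergence} \cite[Theorem 1.5]{CGV}. Fix $\eps>0$ and a degree. For large $N$, every polynomial $Q$ of at most that degree, with coefficients in $M_r$ and $r\le N$, satisfies $\|Q(U)\|\le(1+\eps)\|Q(u)\|$ with probability at least $1-e^{-\sqrt N}$.
\item[(F2)] \emph{Concentration} \cite{MM}. If a real function $\phi(U)$ is $\Lambda$-Lipschitz for the Hilbert--Schmidt norm, then $\mathbb P(\phi\le\E\phi-\eps)\le\exp(-c_0N\eps^2/\Lambda^2)$, where $c_0>0$ is universal.
\item[(F3)] \emph{Asymptotic freeness} \cite{NS}. For a polynomial $Q$, $\E\tr Q(U)\to\tau(Q(u))$. By (F2), for each $\eps>0$ we have $|\tr Q(U)-\tau(Q(u))|\le\eps$ w.h.p.
\item[(F4)] \emph{Haagerup's semigroup} \cite{Haagerup}. For $s>0$, let $\Theta_s$ multiply group elements of length $n$ by $e^{-sn}$. It is a unital, completely positive, trace preserving map on $\mathcal M$. On $L^2(\mathcal M)$ it is self-adjoint and tends strongly to the identity as $s\to0$. Moreover, $\|y\|\le(n+1)\|y\|_2$ if $y$ is supported on length $n$.
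\end{enumerate}
The last inequality shows that $\Theta_s$ maps $L^2(\mathcal M)$ boundedly into $\mathcal A$. By duality and $\Theta_s=\Theta_{s/2}^2$, there is $C_s\ge1$ such that
\begin{equation}\label{eq:smooth}
\|\Theta_sy\|\le C_s\|y\|_1,\qquad y\in\mathcal M.
\end{equation}

\section{Criteria for bounded memory}\label{sec:upper}

\subsection{The cutoff rate criterion}
We prove Theorem \ref{thm:noise}(a). We first construct an exact simulation whose memory is a free product algebra, and then replace that algebra by small random matrices. By Section \ref{sec:sim}, we may assume that $A=P$ is a tuple of PVMs. Assume $\Delta\le1$, fix $\eps\in(0,1]$, and put
$$\nu_x(i|j)=(1-\eps)\mu_x(i|j)+\eps/k,\qquad M=2k^{3/2}\eps^{-1/2}.$$
Thus $\nu P=(\mu P)^{1-\eps}$. On a probability space, $\cE$ denotes the mean.

\begin{lemma}\label{lem:balance}
There are numbers $\delta_x\ge0$ with $\sum_x\delta_x\le1-\eps/\sqrt k$, finite probability spaces $\Omega_x$ partitioned into sets with indicators $b_{x,1},\dots,b_{x,k}$, and functions $Y_x:\Omega_x\to M_d$, such that
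$$M^{-1}\le Y_x\le M,\qquad \cE Y_x=I,\qquad (1-\delta_x)\,\cE(b_{x,i}Y_x^2)=(\nu P)_{x,i}.$$
\end{lemma}

\begin{proof}
We drop the index $x$. Consider the unit vectors $v_j=(\sqrt{\mu(i|j)})_i$, and let $v$ be the point of least norm in their convex hull. Then $\alpha_0:=\|v\|=\sqrt{F(\mu)}$ and $\langle v_j,v\rangle\ge\alpha_0^2$ for all $j$. Also $\alpha_0\ge k^{-1/2}$, because $\sum_iv(i)\ge1$. Define a probability vector by $q_i=(1-\eps)v(i)^2/\alpha_0^2+\eps/k$. By concavity of the geometric mean,
$$1\ge\beta_j:=\sum_i\sqrt{q_i\nu(i|j)}\ge\alpha:=(1-\eps)\alpha_0+\eps .$$
Put $\delta=1-\alpha^2$. Since $\alpha^2-\alpha_0^2\ge2\eps\alpha_0(1-\alpha_0)\ge\eps\alpha_0(1-\alpha_0^2)$, we have $\delta\le(1-\eps/\sqrt k)(1-F(\mu))$. This gives the bound on $\sum_x\delta_x$.

Give the points of $\{0,1\}$ the weights $1-\frac1{4k}$ and $\frac1{4k}$. Consider positive functions $\psi$ on this space with $\cE\psi^2=1$ and $\frac1{2\sqrt k}\le\psi(0)\le1$. Their values lie in $[\frac1{2\sqrt k},2\sqrt k]$, and by continuity their means cover $[k^{-1/2},1]$. Choose one such function $\psi_j$ with mean $\alpha/\beta_j$. Let $\Omega=[k]\times\{0,1\}$ carry the product of $q$ and these weights, let $b_i$ be the indicator of $\{i\}\times\{0,1\}$, and set
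$$Y(i,y)=\frac1\alpha\sum_j\sqrt{\frac{\nu(i|j)}{q_i}}\;\psi_j(y)\,P_j .$$
The two identities follow from the orthogonality of the $P_j$. The bounds follow from $\eps/k\le q_i,\nu(i|j)\le1$.
\end{proof}

Let $\mathcal B$ be the free product of the algebras $\mathcal B_x=L^\infty(\Omega_x)$, and put
$$\gamma=1-\sum_x\delta_x,\qquad T=\sum_xY_x^{-1}-(g-1)\in\mathcal B\otimes M_d .$$

\begin{lemma}\label{lem:T}
We have $T\ge\gamma^2/(8gM)$ and $\gamma\,\cE(b_{x,i}T^{-2})=(\nu P)_{x,i}$.
\end{lemma}

\begin{proof}
Summing over $i$ in Lemma \ref{lem:balance} gives $(1-\delta_x)\cE Y_x^2=I$. Let $\theta=\gamma/(4gM)$ and $X_x=Y_x^{-1}-\theta(1-\delta_x)$. As $\theta M\le1/2$, the operator $X_x$ is positive and invertible, and
$$X_x^{-1}\le Y_x+\theta(1+2\theta M)(1-\delta_x)Y_x^2 .$$
So Lemma \ref{lem:free} applies with $\beta=1+\theta(1+2\theta M)$. Using $1/\beta\ge2-\beta$, we get
$$T=\sum_xX_x+\theta(g-1+\gamma)-(g-1)\ge\theta\gamma-2(g-1)\theta^2M\ge\theta\gamma/2 .$$

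Next put $Z_x=Y_x-1$ and $\rho_x=\delta_x/(1-\delta_x)$, so that $\cE Z_x=0$ and $\cE Z_x^2=\rho_xI$. For a word $w$, let $Z_w$ and $\rho_w$ be the corresponding products. By \eqref{eq:tensor},
\begin{equation}\label{eq:peel}
\cE(X\xi\xi^*X')=\cE\big(X\,\cE(\xi\xi^*)\,X'\big)\qquad\text{for }X,X'\in\mathcal B_x\otimes M_d,\ \xi\in H_x\otimes M_d .
\end{equation}
By induction $\cE(Z_wZ_w^*)=\rho_wI$, and $\cE(Z_wZ_{w'}^*)=0$ for $w\ne w'$ by orthogonality.

Let $S$ be the sum of $\rho_w$ over words of length at most $L$, and let $S_x$ be the contribution of those beginning with $x$. Then $S_x\le\rho_x(S-S_x)$, that is, $S_x\le\delta_xS$. Since $S=1+\sum_xS_x$, this gives $S\le1/\gamma$. For the full series these inequalities become equalities. Hence the words not beginning with $x$ have total weight $(1-\delta_x)/\gamma$.

It follows that $\Xi=\sum_wZ_w$ converges in $L^2$, as does the sum $\Xi_x$ over words not beginning with $x$. They satisfy
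$$\Xi=Y_x\Xi_x,\qquad \cE(\Xi_x\Xi_x^*)=\frac{1-\delta_x}{\gamma}I .$$
Each nonempty word occurs in exactly $g-1$ of the $\Xi_x$. Therefore $T\Xi=\sum_x\Xi_x-(g-1)\Xi=1$, and $T^{-2}=\Xi\Xi^*=Y_x\Xi_x\Xi_x^*Y_x$. Now apply \eqref{eq:peel} and Lemma \ref{lem:balance}.
\end{proof}

We pass to a memory of dimension $r$. Independently for each $x$, draw a Haar unitary $O_x$ of size $r$ and independent samples $\omega_{x,1},\dots,\omega_{x,r}$ from $\Omega_x$. Define
$$\sigma_x(b)=O_x\operatorname{diag}\big(b(\omega_{x,1}),\dots,b(\omega_{x,r})\big)O_x^*,\qquad T_r=\sum_x(\sigma_x\otimes\id)(Y_x^{-1})-(g-1).$$
The spectra of $T$ and $T_r$ lie in $[-gM,gM]$. The following estimate, proved in the Appendix, does not depend on $d$.

\begin{lemma}\label{lem:poly}
There is a universal constant $C$ such that, for every smooth real function $f$,
$$\Big\|\E(\tr\otimes\id)\big[(\sigma_x(b_{x,i})\otimes I)f(T_r)\big]-\cE\big(b_{x,i}f(T)\big)\Big\|\le\frac Cr\,\big\|f(gM\cos(\cdot))\big\|_{C^{10}} .$$
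\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:noise}(a)]
Fix a smooth $f_0\ge0$ that vanishes for $y\le1/2$ and equals $y^{-2}$ for $y\ge1$. Put $\lambda=\gamma^2/(8gM)$ and $f(y)=\lambda^{-2}f_0(y/\lambda)$, so that $f(T)=T^{-2}$. With constants depending on $g$ and $k$, we have $\lambda^{-1}=O(\eps^{-5/2})$. The $C^{10}$ norm in Lemma \ref{lem:poly} is therefore $O(\lambda^{-2}(M/\lambda)^{10})=O(\eps^{-35})$.

Since $f(T_r)\ge0$, the map $X\mapsto\gamma(\tr\otimes\id)[(X^T\otimes I)f(T_r)]$ from $M_r$ to $M_d$ is completely positive. Apply it to the PVMs $(\sigma_x(b_{x,i})^T)_i$ and take the expectation. By Lemmas \ref{lem:T} and \ref{lem:poly}, the result is an element of $\mathcal S_r$ within $O(\eps^{-35}/r)$ of $(\mu P)^{1-\eps}$. For a suitable $r=O(\eps^{-36})$, this distance is at most $\eps/(2gk)$. Lemma \ref{lem:repair} then gives $(\mu P)^\eta\in\mathcal S_r$ for $\eta=(1-\eps)/(1+\eps)\ge1-2\eps$, and hence for all smaller $\eta\ge0$. Replace $\eps$ by $\eps/2$.
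\end{proof}

\subsection{A criterion in terms of Kraus operators}
The second criterion does not require the noise to be classical. Its memory is a ball in a tree, weighted as in the proof of the Alon--Boppana bound \cite{Nilli}.

\begin{proposition}\label{prop:tree}
Let $A_{x,i}=V_{x,i}^*V_{x,i}$ be a tuple of POVMs, with $V_{x,i}\in M_d$. Suppose that all singular values of the matrices $\bar V_x=k^{-1/2}\sum_iV_{x,i}$ are at least $\alpha=\sqrt{1-1/g}$. Then $\mem_{1/L}(A)\le(2gk)^L$ for every integer $L\ge1$.
\end{proposition}

\begin{proof}
The matrix $C_x=\alpha\bar V_x^{-1}$ is a contraction. Let $\mathcal E=\C^k\otimes\C^2$, and define an isometry $V_x:\C^d\to\mathcal E\otimes\C^d$ by
$$V_x=\sum_i\Big(|i,0\rangle\otimes C_xV_{x,i}+|i,1\rangle\otimes(I-C_x^*C_x)^{1/2}V_{x,i}\Big).$$
It dilates $A_x$ to the PVM $Q_i=|i\rangle\langle i|\otimes I_2$. With $e=k^{-1/2}\sum_i|i,0\rangle$, we have $V_x=\alpha(e\otimes I+J_x)$, where $J_x$ takes values in $e^\perp\otimes\C^d$ and $J_x^*J_x=I/(g-1)$.

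For each word $w$, let $\mathcal E_w$ be a copy of $(e^\perp)^{\otimes|w|}$. Define $J_w:\C^d\to\mathcal E_w\otimes\C^d$ by $J_\emptyset=I$ and $J_{xw}=(I\otimes J_w)J_x$. Then $J_w^*J_w=(g-1)^{-|w|}I$. Put $\mathcal K=\bigoplus_{|w|\le L}\mathcal E_w$ and $J=\bigoplus_{|w|\le L}J_w$. Note that $\dim\mathcal K\le(2gk)^L$.

Fix $x$. If $w$ does not begin with $x$ and $|w|<L$, identify $\mathcal E_w\oplus\mathcal E_{xw}$ with $\mathcal E\otimes\mathcal E_w$. The corresponding component of $J$ is $\alpha^{-1}(I\otimes J_w)V_x$. Let $B_{x,i}$ be $Q_i\otimes I$ on these subspaces of $\mathcal K$, and $I/k$ on the remaining summands. There are $(g-1)^n$ words of length $n$ not beginning with $x$, so
$$J^*(B_{x,i}\otimes I)J=\alpha^{-2}L\,A_{x,i}+I/k .$$
This system lies in $\mathcal S_{\dim\mathcal K}$, and it is proportional to $A^\eta$ with $1-\eta\le1/L$.
\end{proof}

\section{The memory of random POVMs}\label{sec:random}

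\subsection{The model and its free limit}
One model covers all three theorems. Fix $t\in(0,1]$, probability vectors $\pi_x$ on $[\ell]$, and noise matrices $\mu_x$. As $N\to\infty$, choose integers $d\le N$ and $n_{x,j}$ with
$$d\sim tN,\qquad \sum_jn_{x,j}=N,\qquad n_{x,j}=(1+o(1))\pi_x(j)N .$$
In particular $n_{x,j}=0$ if $\pi_x(j)=0$. Order the eigenvectors of each of $U_0,\dots,U_g$ by the arguments in $[0,2\pi)$ of the eigenvalues. Let $\Pi$ project onto the first $d$ eigenvectors of $U_0$. Let $P_{x,1},\dots,P_{x,\ell}$ project onto consecutive groups of $n_{x,1},\dots,n_{x,\ell}$ eigenvectors of $U_x$. Then $\Pi,P_1,\dots,P_g$ are independent, unitarily invariant, and independent of the eigenvalues. Let $\mathcal F$ be the $\sigma$-algebra that they generate. We study the POVMs
\begin{equation}\label{eq:model}
A_{x,i}=\Pi\,(\mu P)_{x,i}\,\Pi\qquad\text{on }\operatorname{ran}\Pi\cong\C^d .
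\end{equation}
The choice $d=N$ gives noisy random PVMs. The choice $\ell=k$, $N=kn$, $n_{x,j}=n$, $\mu_x=I$ gives independent Haar-random POVMs.

In $\mathcal M$, let $p$ be the spectral projection of $u_0$ for the arc $[0,2\pi t)$. Let $e_{x,j}$ be the spectral projections of $u_x$ for consecutive arcs of normalized lengths $\pi_x(j)$. The free limit of \eqref{eq:model} is $a_{x,i}=p(\mu e)_{x,i}p$.

Write $(\mu e)_{x,i}=\varphi(u_x)$, where $\varphi$ is a step function with mean $\bar\varphi$. Let $f$ and $h$ be the Poisson integrals, at radius $e^{-s}$, of the indicator of $[0,2\pi t)$ and of $\varphi-\bar\varphi$. Length is additive on products $u_0^mu_x^nu_0^{m'}$ with $n\ne0$, so
$$\Theta_sa_{x,i}=\bar\varphi f(u_0)+f(u_0)h(u_x)f(u_0).$$
Let $A^{[s]}_{x,i}\in M_N$ be the same expression with $U$ in place of $u$.

\begin{lemma}\label{lem:average}
Let $\eps>0$. For every sufficiently small $s>0$, we have $\tr(A^{[s]}_{x,i}-A_{x,i})^2\le\eps$ w.h.p., and $\|\Pi\,\E[A^{[s]}\mid\mathcal F]\,\Pi-A\|\le\eps$ for all large $N$.
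\end{lemma}

\begin{proof}
Put $D_0=f(U_0)-\Pi$ and $D_1=h(U_x)+\bar\varphi-(\mu P)_{x,i}$. Then
\begin{equation}\label{eq:telescope}
A^{[s]}_{x,i}-A_{x,i}=\bar\varphi D_0+D_0h(U_x)f(U_0)+\Pi h(U_x)D_0+\Pi D_1\Pi,
\end{equation}
with $|\bar\varphi|,|f|,|h|\le1$. By (F3), the eigenvalues equidistribute on the circle. So $\tr D_0^2$ and $\tr D_1^2$ converge, w.h.p.\ and in mean, to the squared $L^2$ distances between the step functions and their Poisson integrals. These vanish as $s\to0$, which proves the first claim.

Given $\mathcal F$, the law of $U_0$ is invariant under conjugation by unitaries commuting with $\Pi$. Also, $\Tr(\Pi D_0^2)$ depends only on the eigenvalues. Hence $\E[\Pi D_0^2\Pi\mid\mathcal F]$ is a multiple of $\Pi$, of norm at most $(N/d)\E\tr D_0^2$. In the same way, $\E[D_1^2\mid\mathcal F]$ is block diagonal, and on each nonzero $P_{x,j}$ it is a scalar at most $(N/n_{x,j})\E\tr D_1^2$. Compress \eqref{eq:telescope} by $\Pi$ and apply the conditional Cauchy--Schwarz inequality to each term.
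\end{proof}

The first claim and (F3) show that, for every polynomial $W$ and every $\eps>0$,
\begin{equation}\label{eq:weak}
|\tr(W(U)A_{x,i})-\tau(Wa_{x,i})|\le\eps\qquad\text{w.h.p.}
\end{equation}

\subsection{Witnesses}
\begin{definition}
A \emph{witness} is a family $W=(W_{x,i})$ of positive elements of $L^2(\mathcal M)$ such that
$$\langle W,\Psi(B)\rangle:=\sum_{x,i}\tau\big(W_{x,i}\Psi(B_{x,i})\big)\ge\tau(\Psi(I))$$
for all $r$, all tuples $B$ of POVMs on $\C^r$, and all completely positive $\Psi:M_r\to\mathcal M$. The \emph{memory rate} of the model is $\kappa=1-t^{-1}\inf_W\langle W,a\rangle$.
\end{definition}

The constant family $1/g$ is a witness, so $0\le\kappa\le1$. Every $\Psi$ as above is a finite sum of maps $X\mapsto\sum_{m,n}X_{mn}\xi_m^*\xi_n$ with $\xi_m\in\mathcal M$. For such a map and bounded $W_{x,i}$, we have $\tau(W_{x,i}\Psi(X))=\langle\zeta,(X^T\otimes W_{x,i})\zeta\rangle$, where $\zeta=\sum_m|m\rangle\otimes\xi_m^*$. Hence a bounded positive family is a witness if and only if
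\begin{equation}\label{eq:min}
\sum_{x,i}B_{x,i}\otimes W_{x,i}\ge1\quad\text{for all finite-dimensional tuples $B$ of POVMs.}
\end{equation}
By dilation, it suffices to check this for PVMs.

The infimum defining $\kappa$ can be restricted to polynomial witnesses. Indeed, if $W$ is a witness, then by (F4) $\Theta_sW$ is a witness in $\mathcal A$, and it tends to $W$ in $L^2$. It can be approximated from above, in norm, by self-adjoint polynomials.

\begin{theorem}\label{thm:dichotomy}
The POVMs \eqref{eq:model} have the following properties.
\begin{enumerate}
\item[(a)] If $\kappa=0$, then for every $\eps>0$ there is $r$ such that $\mem_\eps(A)\le r$ w.h.p.
\item[(b)] If $\kappa>0$, then there are $\eps,c>0$ such that $\mem_\eps(A)\ge cd$ w.h.p.
\item[(c)] For every $\delta>0$ and every sufficiently small $\eps>0$, $|\qb_\eps(A)/\log d-\kappa|\le\delta$ w.h.p.
\end{enumerate}
\end{theorem}

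\subsection{Lower bounds}
A simulation may depend on $U$. We therefore need \eqref{eq:min} to survive the substitution of $U$ for $u$ simultaneously for all $B$, up to linear size.

\begin{proposition}\label{prop:uniform}
Let $W$ be a polynomial witness and let $\eps>0$. There is $c>0$ such that the following holds w.h.p. We have $W_{x,i}(U)\ge-\eps/g$ for all $x,i$, and
$$\Phi(B,K):=\sum_{x,i}\Tr\big(W_{x,i}(U)K^*B_{x,i}K\big)\ge(1-\eps)\Tr K^*K$$
for all $r\le cN$, all tuples $B$ of POVMs on $\C^r$, and all $K:\C^N\to\C^r$.
\end{proposition}

\begin{proof}
Assume $\eps<1$. Choose $R\ge1$ so that, for arbitrary tuples of unitaries,
$$\sum_{x,i}\|W_{x,i}(U)\|\le R,\qquad\sum_{x,i}\|W_{x,i}(U)-W_{x,i}(U')\|_{HS}\le R\|U-U'\|_{HS}.$$
The first claim follows from (F1) applied to $R-W_{x,i}$. For the second, normalize $\Tr K^*K=1$ and put $L=R/\eps$.

We first treat \emph{flat} $K$, meaning that $\|K\|^2\le e^{2L}/r$. Fix $r\le N$ and $B$, and let $\phi_B(U)$ be the minimum of $\Phi(B,K)$ over flat $K$. It is bounded below by the least eigenvalue of $\sum B_{x,i}^T\otimes W_{x,i}(U)$, and hence by $-R$. By \eqref{eq:min}, the polynomial $R-\sum B_{x,i}^T\otimes W_{x,i}$ has norm at most $R-1$ at $u$. So (F1) gives $\E\phi_B\ge1-2\eps$ for large $N$, uniformly in $r$ and $B$.

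For flat $K$ we have $\|K^*B_{x,i}K\|_{HS}\le e^L/\sqrt r$. Thus $\phi_B$ is $Re^L/\sqrt r$-Lipschitz, and (F2) gives
$$\mathbb P(\phi_B<1-3\eps)\le e^{-c_1Nr},\qquad c_1=c_0\eps^2R^{-2}e^{-2L}.$$
The tuples $B$ lie in the unit ball of a real normed space of dimension $gkr^2$. They therefore have an $(\eps/R)$-net with at most $(3R/\eps)^{gkr^2}$ elements. Also $|\phi_B-\phi_{B'}|\le R\|B-B'\|$. Choose $c\le1$ with $cgk\ln(3R/\eps)\le c_1/2$. Outside an event of probability $\sum_{r\ge1}e^{-c_1Nr/2}$, we obtain
\begin{equation}\label{eq:flat}
\Phi(B,K)\ge1-4\eps\qquad\text{for all }r\le cN,\text{ all }B,\text{ and all flat }K .
\end{equation}

Now let $K$ be arbitrary, with nonzero singular values $s_m$. In its singular bases,
$$\Phi(B,K)=\sum_{m,n}s_ms_nc_{mn},\qquad c_{mn}=\sum_{x,i}(B_{x,i})_{mn}W_{x,i}(U)_{nm}.$$
Here $|c_{mn}|=|c_{nm}|$, and $\sum_n|c_{mn}|\le R$ by Cauchy--Schwarz. Group the indices by the position of $\ln s_m$ in a uniformly shifted grid of mesh $L$. Two indices are separated with probability at most $|\ln(s_m/s_n)|/L$, and
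$$s_ms_n|\ln(s_m/s_n)|\le(s_m^2+s_n^2)/2 .$$
So for some shift the separated pairs contribute at most $R/L=\eps$ in absolute value.

Consider one group $J$. The corresponding part of $K$, once normalized, is a flat map into a space of dimension $|J|\le cN$. The compression of $B$ to that space is a tuple of POVMs. By \eqref{eq:flat}, the pairs inside $J$ contribute at least $(1-4\eps)\sum_{m\in J}s_m^2$. Altogether $\Phi(B,K)\ge1-5\eps$, and we rescale $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dichotomy}(b) and of the lower bound in (c)]
Fix $\delta>0$ and a polynomial witness with $\langle W,a\rangle\le t(1-\kappa+\delta)$. Take $R$ and $c$ from Proposition \ref{prop:uniform}, applied with error $\delta$. Consider any simulation of any tuple $A'$ with $\|A'-A\|\le\delta/R$, and extend its operators $K_\lambda$ by zero to $\C^N$. Put $\theta=d^{-1}\sum_{r_\lambda>cN}\Tr K_\lambda^*K_\lambda$. By Proposition \ref{prop:uniform} and \eqref{eq:weak}, w.h.p.\ all such simulations satisfy
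$$(1-\delta)(1-\theta)-\delta\theta\le\frac1d\sum_{x,i}\Tr\big(W_{x,i}(U)A'_{x,i}\big)\le1-\kappa+3\delta .$$
Hence $\theta\ge\kappa-4\delta$. If $\delta<\kappa/4$, some $r_\lambda$ exceeds $cN$, which proves (b). In every case $\qb_{\delta/R}(A)\ge(\kappa-4\delta)\log(cN)$ for large $N$.
\end{proof}

\subsection{Upper bounds}
Convex duality gives an approximate simulation in $L^2(\mathcal M)$. We turn it into an operator norm approximation using $\Theta_s$. Multipliers are used in the same way to pass from $\mathcal M$ to $\mathcal A$ in \cite{Ozawa}.

\begin{proof}[Proof of Theorem \ref{thm:dichotomy}(a) and of the upper bound in (c)]
In the real Hilbert space $L^2(\mathcal M)_{sa}^{gk}\oplus\mathbb R$, consider the pairs
$$(\Psi(B)+Z,\;y),\qquad Z_{x,i}\in\mathcal M_+,\quad y\le\tau(\Psi(I)),$$
with $r,B,\Psi$ as in the definition of a witness. Taking direct sums shows that they form a convex cone. We claim that its closure contains $(a,t(1-\kappa))$. Otherwise there is $(W,\theta)$ with $\langle W,X\rangle\ge\theta y$ for all $(X,y)$ in the cone, and $\langle W,a\rangle<\theta t(1-\kappa)$. Varying $Z$ and $y$ shows that $W\ge0$ and $\theta\ge0$. Since $\langle W,a\rangle\ge0$, in fact $\theta>0$. Then $W/\theta$ is a witness that contradicts the definition of $\kappa$.

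Fix $\eps>0$, and fix $s$ as in Lemma \ref{lem:average}. By the claim and \eqref{eq:smooth}, there are $r,B,\Psi,Z$ such that
$$\|\Theta_sa-\Theta_s\Psi(B)-\Theta_sZ\|<\eps,\qquad\sum_i\tau(\Theta_sZ_{x,i})<t\kappa+\eps/C_s\quad(x\in[g]).$$
If $\kappa=0$, then \eqref{eq:smooth} also gives $\|\Theta_sZ\|<\eps$.

The Choi matrix of $\Theta_s\Psi$ is a positive element of $M_r(\mathcal A)$, and $\Theta_sZ_{x,i}\in\mathcal A_+$. Approximate the square roots of these elements by polynomials, closely enough to preserve the strict inequalities, and evaluate at $U$. This gives a completely positive map $\Psi_U:M_r\to M_N$ and a family $Z_U\ge0$, both bounded uniformly in $N$ and $U$. The functions $f$ and $h$ are uniform limits of trigonometric polynomials. So (F1) and (F3) show that, w.h.p.,
$$\|A^{[s]}-\Psi_U(B)-Z_U\|\le\eps,\qquad\sum_i\tr(Z_U)_{x,i}\le t\kappa+\eps,$$
and $\|Z_U\|\le\eps$ if $\kappa=0$.

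By Markov's inequality, w.h.p.\ the conditional probability given $\mathcal F$ that one of these bounds fails is below any prescribed constant. Put $\bar\Psi=\Pi\,\E[\Psi_U\mid\mathcal F]\,\Pi$ and $\bar Z=\Pi\,\E[Z_U\mid\mathcal F]\,\Pi$. Then $\bar\Psi(B)\in\mathcal S_r$ and $\bar Z\ge0$. By Lemma \ref{lem:average}, w.h.p.,
$$\|A-\bar\Psi(B)-\bar Z\|\le3\eps,\qquad\sum_i\Tr\bar Z_{x,i}\le(t\kappa+2\eps)N,$$
and $\|\bar Z\|\le2\eps$ if $\kappa=0$.

If $\kappa=0$, then $\|A-\bar\Psi(B)\|\le5\eps$, and Lemma \ref{lem:repair} gives $\mem_{10gk\eps}(A)\le r$. This proves (a). In general, $Z'=A+3\eps I-\bar\Psi(B)$ is a system on $\C^d$ with $0\le Z'\le\bar Z+6\eps I$, so it lies in $\mathcal S_d$. The decomposition $A+3\eps I=\bar\Psi(B)+Z'$ gives
$$\qb_{3k\eps}(A)\le\log r+\big((t\kappa+2\eps)N/d+6k\eps\big)\log d .$$
As $\eps$ is arbitrary and $\qb_\eps$ is nonincreasing in $\eps$, this completes the proof of (c).
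\end{proof}

\section{Thresholds for noisy and random POVMs}\label{sec:thresholds}

\subsection{A spectral criterion}
Let $\tau_p=\tau/t$ be the normalized trace of $p\mathcal Mp$.

\begin{proposition}\label{prop:spectral}
Put $F_x=\sum_i\tau_p(\sqrt{a_{x,i}})^2$. Then $(g-1)\kappa\ge\sum_x(1-F_x)-1$.
\end{proposition}

\begin{proof}
Since $p,e_1,\dots,e_g$ are free, the $g$ families $(a_{x,i})_i$ are free in $(p\mathcal Mp,\tau_p)$ \cite[Lecture 14]{NS}. For $\theta>0$, define in this algebra
\begin{equation}\label{eq:W}
y_{x,i}=(a_{x,i}+\theta p)^{1/2},\qquad W_{x,i}=\frac{\tau_p(y_{x,i})}{g-1}\,y_{x,i}^{-1}.
\end{equation}
Then $\tau_p(W_{x,i}^{-1})=g-1$. If $B_x$ is a PVM, the inverse of $\sum_iB_{x,i}\otimes W_{x,i}$ is $\sum_iB_{x,i}\otimes W_{x,i}^{-1}$. So Lemma \ref{lem:free} gives $\sum_{x,i}B_{x,i}\otimes W_{x,i}\ge I\otimes p$. By \eqref{eq:min}, the family $W_{x,i}+1-p$ is a witness. Therefore
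$$1-\kappa\le\sum_{x,i}\tau_p(W_{x,i}a_{x,i})\le\frac1{g-1}\sum_{x,i}\tau_p(y_{x,i})^2 .$$
Let $\theta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noise}(b)]
Take $d=N$ in \eqref{eq:model}. Then $\tau(\sqrt{a_{x,i}})=\sum_j\pi_x(j)\sqrt{\mu_x(i|j)}$, so $F_x=F(\mu_x)$. Hence $\kappa\ge(\Delta-1)/(g-1)>0$, and Theorem \ref{thm:dichotomy}(b) applies.
\end{proof}

As an example, consider detectors that report the correct one of $\ell$ outcomes with probability $\eta$, and otherwise report a loss. Then $F=\eta/\ell+1-\eta$. The critical efficiency for $g$ such measurements is therefore $\ell/(g(\ell-1))$.

\subsection{White noise}
\begin{proof}[Proof of Theorem \ref{thm:white}]
For white noise, convexity and symmetry show that the uniform vector is a minimizer in \eqref{eq:F}. With $y=\eta+(1-\eta)/k$, we find
$$\sqrt F=\sqrt{y/k}+\sqrt{(1-y)(1-1/k)}=\cos\big(\arcsin\sqrt y-\arcsin k^{-1/2}\big).$$
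Thus $F=1-1/g$ when $\arcsin\sqrt y=\arcsin k^{-1/2}+\arcsin g^{-1/2}$. This means $y=(\sqrt{g-1}+\sqrt{k-1})^2/(gk)$, that is, $\eta=\eta_*$. Since $(g,k)\ne(2,2)$, the sum of the two angles is less than $\pi/2$, so $\eta_*<1$.

For $\eta<\eta_*$, write $A^\eta=(A^{\eta_*})^{\eta/\eta_*}$ and apply Theorem \ref{thm:noise}(a). This bounds $\mem(A^\eta)$. For large $d$, put $\eta'=\eta_*-1/\log d$. Then $\qb(A^\eta)=O(\log\log d)$ for $\eta\le\eta'$. For $\eta>\eta'$, the tuple $A^\eta$ is a convex combination of $A^{\eta'}$ and $A$, in which $A$ has weight $(\eta-\eta')/(1-\eta')=\kappa_*(\eta)+O(1/\log d)$. Convexity of $\qb$ completes the proof of (a).

For (b), the free limit is $e^\eta$, with $\tau(e_{x,i})=1/k$. The operators $e^{\eta_*}_{x,i}$ are invertible, so we can use \eqref{eq:W} for $a=e^{\eta_*}$ with $\theta=0$. We obtain a witness of the form $W=\beta+\beta'(1-e)$, with constants $\beta,\beta'>0$, and $\langle W,e^{\eta_*}\rangle=1$. The last equality reads $1-g\beta=\beta'\langle1-e,e^{\eta_*}\rangle$. Subtracting $g\beta$ from both sides of \eqref{eq:min} shows that $(1-e)/\langle1-e,e^{\eta_*}\rangle$ is also a witness. Since $\langle1-e,e^\eta\rangle=g(1-\eta)(1-1/k)$, the memory rate at visibility $\eta$ is at least $1-(1-\eta)/(1-\eta_*)=\kappa_*(\eta)$. Now apply Theorem \ref{thm:dichotomy}(b),(c), together with the upper bound in (a).
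\end{proof}

\subsection{Haar-random POVMs}
Write $\kappa(t)$ for the memory rate of $g$ independent Haar-random POVMs. Let $\nu_{k,t}$ be the limiting eigenvalue distribution of one effect, which is given explicitly in \cite[Proposition 6.2]{HJN}. Proposition \ref{prop:spectral} shows that
\begin{equation}\label{eq:criterion}
F_{k,t}:=k\Big(\int\sqrt y\,d\nu_{k,t}(y)\Big)^2<1-\frac1g\quad\Longrightarrow\quad\kappa(t)>0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:haar}]
For $d'<d$, restricting Haar-random POVMs of parameters $(d,k;n)$ to a fixed subspace gives those of parameters $(d',k;n)$. This does not increase $\mem_\eps$. So by Theorem \ref{thm:dichotomy}, $\kappa(t)=0$ implies $\kappa(t')=0$ for $t'<t$. Put $t_c=\sup\{t:\kappa(t)=0\}$. Parts (a) and (b) now follow from Theorem \ref{thm:dichotomy}.

By \cite[Proposition 6.2]{HJN}, the almost sure limit of $k\lambda_{\min}(A_{x,i})$ tends to $1$ as $t\to0$. So for small $t$ we eventually have $A=(A')^{1/g}$ for a tuple of POVMs $A'$. This tuple is compatible: measure one $A'_x$ chosen at random, and guess the other outcomes uniformly. Hence $t_c>0$. On the other hand, $F_{k,t}$ is continuous in $t$ and $F_{k,1}=1/k<1-1/g$. So \eqref{eq:criterion} gives $t_c<1$.

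We next check that $z_g$ is well defined. For $s>0$, let $G$ be the Marchenko--Pastur integral of $(y+s)^{-1}$. It solves $sG+G/(1+zG)=1$, so it increases strictly and continuously with $z$, from $1/(1+s)$ to $1/s$. Consequently $m(z)=\pi^{-1}\int_0^\infty(1-sG)s^{-1/2}\,ds$ decreases strictly and continuously from $1$ to $0$.

Fix $z>0$, and let $t=z/k$, so that $d\sim zn$. By \cite[Theorem 5.9]{HJN}, each POVM can be written as
$$A_i=k^{-1}S^{-1/2}X_iS^{-1/2},\qquad S=k^{-1}\sum_iX_i,$$
where the $X_i$ are independent Wishart matrices of mean $I$. Almost surely, they converge strongly to free Marchenko--Pastur variables \cite{CM}. Free centered self-adjoint variables satisfy $\|\sum y_i\|\le\max\|y_i\|+2(\sum\tau(y_i^2))^{1/2}$ \cite{Voiculescu}. Hence, almost surely for large $n$,
$$\|S-I\|+\Big\|k^{-1}\sum_iX_i^{1/2}-m(z)I\Big\|+\max_i\|kA_i-X_i\|=O(k^{-1/2}),$$
provided $k$ is large. The implied constant depends only on $z$.

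If $z<z_g$, take $V_i=k^{-1/2}X_i^{1/2}S^{-1/2}$. Then $\bar V=m(z)I+O(k^{-1/2})$, and Proposition \ref{prop:tree} applies for large $k$. By Theorem \ref{thm:dichotomy}(b), $\kappa(z/k)=0$, so $kt_c\ge z$. If $z>z_g$, then $F_{k,z/k}\to m(z)^2<1-1/g$, and \eqref{eq:criterion} gives $kt_c\le z$ for large $k$.
\end{proof}

Condition \eqref{eq:criterion} is an incompatibility criterion in the regime of \cite{HJN}, and it yields the stronger conclusion that the memory is linear in $d$. Consider the Lebesgue measure on POVMs, which is the case $n=d$. For $k=2$ the effects follow the arcsine law and $F_{2,1/2}=8/\pi^2$, so six such POVMs need linear memory. For large $k$, the value $m(1)^2=64/(9\pi^2)$ lies between $2/3$ and $3/4$. So three such POVMs can be approximated to any fixed accuracy with bounded memory, while four need linear memory.

We do not have a closed formula for $t_c(g,k)$ at fixed $k$, and we do not know whether Theorem \ref{thm:haar}(a) holds with $\eps=0$. The exponent $36$ has not been optimized.

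\appendix
\section{The finite memory estimate}

We use the polynomial method of Chen, Garza-Vargas, Tropp and van Handel \cite{CGTV}.

\begin{proof}[Proof of Lemma \ref{lem:poly}]
First let $f$ be a real polynomial of degree less than $m$, with $|f|\le1$ on $[-gM,gM]$. The two matrices being compared are Hermitian. Fix a unit vector $\xi\in\C^d$, and put
$$h(r)=\big\langle\xi,\E(\tr\otimes\id)[(\sigma_x(b_{x,i})\otimes I)f(T_r)]\xi\big\rangle\in[-1,1].$$
This is a linear combination, with coefficients independent of $r$, of moments $\E\tr(\sigma_{x_1}(b_1)\cdots\sigma_{x_n}(b_n))$ with $n\le m$. By asymptotic freeness, $h(\infty):=\lim h(r)=\langle\xi,\cE(b_{x,i}f(T))\xi\rangle$.

For $r\ge m$, integrate each $O_x$ by the Weingarten formula \cite{CS}. The Weingarten function of the symmetric group on $n$ points is
$$\operatorname{Wg}(r,\pi)=\frac1{n!}\sum_{\lambda\vdash n}\frac{\chi^\lambda(\id)\chi^\lambda(\pi)}{\prod_{(a,b)\in\lambda}(r+b-a)}.$$
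The other factors are the normalization $1/r$, nonnegative powers of $r$, and expected products of traces of the diagonal matrices. The last are polynomials in $r$, because the samples are independent and identically distributed. The Young diagrams attached to the different $x$ have at most $m$ boxes in total. Therefore $h(r)\,r\prod_{|j|<m}(r+j)^m$ agrees with a polynomial for $r\ge m$. Since $h$ is bounded, there is a real polynomial $Q$ of degree at most $2m^2$ such that
$$h(r)D(1/r)=Q(1/r)\quad(r\ge m),\qquad D(y)=\prod_{j=1}^{m-1}(1-j^2y^2)^m .$$
In particular $Q(0)=h(\infty)$.

Let $y_0=1/(16m^4)$, and take supremum norms on $[0,y_0]$. On this interval $0\le1-D(y)\le m^4y^2\le y$. Every point of it is within $y_0^2$ of a point $1/r\le y_0$, at which $|Q|\le1$. The Markov brothers' inequality gives
$$\|Q'\|\le\frac{2(2m^2)^2}{y_0}\|Q\|=\frac{\|Q\|}{2y_0^2}.$$
Hence $\|Q\|\le1+\|Q\|/2$, so $\|Q\|\le2$ and $\|Q'\|\le256m^8$. For $r\ge1/y_0$ we conclude that
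$$|h(r)-h(\infty)|\le|Q(1/r)-Q(0)|+1-D(1/r)\le257\,m^8/r .$$
For $r<1/y_0$ the same bound holds, because the left side is at most $2$.

For smooth $f$, expand in Chebyshev polynomials on $[-gM,gM]$. The coefficients $f_n$ are the cosine coefficients of $f(gM\cos(\cdot))$, so $|f_n|\le C(n+1)^{-10}\|f(gM\cos(\cdot))\|_{C^{10}}$. Apply the previous bound to each term, with $m=n+1$, and sum.
\end{proof}

\end{document}
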